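# Embedding Doubling Metrics in Dimension 3 dim(X) + 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abraham, Bartal and Neiman embedded every $n$-point metric space of doubling dimension $k$ in dimension $O(k/\theta)$ with distortion $O(\log^{1+\theta}n)$, for $0<\theta\le1$. We show that Euclidean space of dimension at most $3k+1$ suffices for distortion $O_k(\sqrt{\log n})$. No number of Euclidean dimensions gives a better dependence on $n$. In dimension $O(k/\theta)$ we obtain distortion $O(k^\theta\sqrt{k\log n})$, with absolute constants.

We also find dimensions in which polylogarithmic distortion is possible but $O(\sqrt{\log n})$ is not. For spaces with a fixed Assouad exponent $1<s<3/2$ and a fixed, sufficiently large homogeneity constant, the worst distortion is $n^{\Omega(1)}$ in $\mathbb R^2$, polylogarithmic but $\Omega(\log n/\log\log n)$ in $\mathbb R^3$, and $O(\sqrt{\log n})$ in $\mathbb R^4$.

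## 1 Introduction

A good embedding of a finite metric space uses few coordinates and has small distortion. This paper asks how few coordinates are compatible with the best distortion.

Let $X$ have $n$ points and doubling dimension $k=\dim(X)$. With no restriction on the dimension, Krauthgamer, Lee, Mendel and Naor [13] achieve Euclidean distortion $O(\sqrt{k\log n})$; see [12] for its sharpness. Already for bounded $k$, the Laakso graphs require $\Omega(\sqrt{\log n})$ [11]. Abraham, Bartal and Neiman [1] reduced the dimension to $O(k/\theta)$ at the price of distortion $O(\log^{1+\theta}n)$. Chan, Gupta and Talwar [6] obtained distortion $O(\sqrt{k/D}\log n)$ in dimensions $\Omega(k\log\log n)\le D\le O(\log n)$. Neiman [17] reached the optimal distortion in constant dimension for the Laakso graphs themselves.

There is a parallel line of work on Assouad's theorem [2] for the snowflake $d^{1-\varepsilon}$. Naor and Neiman [15] proved the analogue of [1], and Naor and Ren [16] conjecture a sharp form. The optimal distortion $O(\varepsilon^{-1/2})$ was attained in bounded dimension by Tao [21] for the Heisenberg group and by Ryoo [19] for Carnot groups. Ryoo [20] recently reached the exponent $1/2+\theta$ for doubling subsets of Hilbert space, in dimension exponential in $k$. Fukano [9] gives almost bi-Lipschitz embeddings with logarithmic exponent $\gamma>1$ in dimensions above $(3+4/(\gamma-1))k$. Bounded distortion in bounded dimension is impossible even for doubling subsets of Hilbert space [18].

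**1.1 Our results.** Let $C_0\ge2$ and $s\ge1$. Call $X$ *$(C_0,s)$-homogeneous* if, for $0<\rho\le R$, a ball of radius $R$ contains at most $(C_0R/\rho)^s$ points at mutual distances greater than $\rho$. Every space is $(4,k)$-homogeneous. Conversely, $(C_0,s)$-homogeneity gives $k\le s\log(2C_0)$.

THEOREM 1.1. *Every $n$-point $(C_0,s)$-homogeneous space embeds into Euclidean space*

*(a) of dimension $\lfloor s\rfloor+\lfloor2s\rfloor+1$, with distortion $O(\sqrt{\log n})$;*

*(b) of dimension $\lfloor2s\rfloor+1$, with distortion $O((\log n)^{c(s)})$.*

*The implied constants depend only on $C_0$ and $s$. In particular, dimension at most $3k+1$ suffices for distortion $O_k(\sqrt{\log n})$.*

A constant factor more coordinates gives control of the dependence on $k$ as well.

THEOREM 1.2. *For every $n$-point metric space $X$ and $\theta\in(0,1]$ there is $f:X\to\ell_2^{O(k/\theta)}$ such that*
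$$d(x,y)\le|f(x)-f(y)|\le O\big(k^\theta\sqrt{g\min\{k,g\}}\big)\,d(x,y),\qquad g=g(x,y)=\log\frac{2n}{|B(x,d(x,y))|}.$$
*The constants are absolute. In particular, the distortion is $O(k^\theta\sqrt{k\log n})$.*

Since $k\le\log n$, this is never weaker than the Euclidean bound of [1]. The next theorem limits further savings in dimension.

THEOREM 1.3. *Let $m\ge1$ be an integer and let $s>m$. For some $C_0$ there are arbitrarily large $(C_0,s)$-homogeneous spaces that require distortion $\Omega(\log n/\log\log n)$ in $\ell_2^{2m+1}$. There are also such spaces that require $\Omega(n^{1/m})$ in $\ell_2^{2m}$.*

The second assertion is the standard topological obstruction, as in Matoušek [14]. It shows that the dimension in Theorem 1.1(b) is optimal for $m<s<m+1/2$. The first assertion shows that the dimension $4$ in Theorem 1.1(a) is optimal for $1<s<3/2$.

**1.2 Applications.** All but an $\epsilon$ fraction of the ordered pairs have $g\le\log(2/\epsilon)$. Thus Theorem 1.2 with $\theta=1/\log(2k)$ gives scaling distortion $O(\log(2/\epsilon))$ in dimension $O(k\log 2k)$. In that dimension, Theorem 3.1 of [1] gives $O(\log^{26}(1/\epsilon))$.

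By John's theorem, Theorem 1.1 holds for every norm on the target. Theorem 1.2 holds in $\ell_p$ for $1\le p\le2$, because $\ell_2^D$ embeds into $\ell_p^{O(D)}$ with constant distortion [8]. For $p>2$ it loses a factor $O((k/\theta)^{1/2-1/p})$, so there [1] can remain better when $k$ is large.

**1.3 Preliminaries.** We assume $n\ge2$, so $k\ge1$. Balls are closed and $\log=\log_2$. A *$\rho$-net* is a maximal set with mutual distances greater than $\rho$. The Euclidean unit ball is $\mathbb B$, and $K^\circ$ is the polar of $K$. For a symmetric convex set $K$, let $\beta_i(K)$ be the largest radius of a centered $i$-dimensional Euclidean ball in $K$.

We use the following known results.

- **Padding** ([13, Lemma 1.7] and [11]). For each $\rho>0$ there is a random partition $\mathcal P$ of $X$ into sets of diameter at most $\rho$ such that $\Pr[B(z,\rho/m(z))\subseteq\mathcal P(z)]\ge1/4$ for all $z$. Here $m(z)=C\min\{k,1+\log\frac{|B(z,\rho)|}{|B(z,\rho/8)|}\}$, with $C\ge32$ absolute. It is the equal mixture of the two cited distributions.
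- **Caffarelli's theorem** ([5]; see [7, Theorem 1]). Let $\phi$ be the standard Gaussian density, and let $\varrho$ be a smooth positive probability density with finite second moment and $\nabla^2(-\ln\varrho)\preceq I$. Then $\varrho$ is pushed to $\phi$ by the 1-Lipschitz gradient of a convex function $\psi_0$. Moreover $\det\nabla^2\psi_0=\varrho/\phi(\nabla\psi_0)$ almost everywhere [23].
- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **The Local Lemma.** Suppose finitely many events are determined by independent variables, each has probability at most $p$, and each shares variables with at most $1/(ep)$ events, counting itself. Then some outcome avoids them all.

## 2 The Low-Dimensional Embedding

This section proves Theorem 1.1. Section 3 reuses the construction with other parameters.

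### 2.1 Proof Overview

**Orthogonal increments.** We build the map from coarse scales to fine ones. If each new increment is nearly orthogonal to the old ones, Lipschitz constants add in squares. This Nash-type idea is used in [19, 20, 21]. In a general metric space, however, the old increments may occupy every direction.

**Flattening.** We record the local increments in a convex body $K(x)$. Before adding new scales, we subtract the gradient of a convex function supplied by Caffarelli's theorem. This moves points very little and contracts $K(x)$. A volume potential shows that if $K(x)$ has more than $s$ long axes, the contraction pays for all errors. The principle that Lipschitz perturbations can collapse excess directions appears qualitatively in Bate [3].

**Separation.** We then add a Gaussian map, chosen by the Local Lemma on a net, as in [1, 6, 15], and extended by Kirszbraun's theorem, as in [10]. Growth rates telescope over the scales as in [1, 13]. Collisions are removed in two rounds: the first leaves each point with few colliding partners, and the second separates those. This needs just over $2s$ directions, in addition to the $\lfloor s\rfloor$ long axes.

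### 2.2 Three Lemmas

Define
$$\kappa_\rho(x)=\min\Big\{k,\Big\lfloor\log\frac{|B(x,5\rho)|}{|B(x,\rho/16)|}\Big\rfloor\Big\}.$$

LEMMA 2.1. *For every $\rho>0$ there is a map $\Psi_\rho$ from $X$ to a finite-dimensional unit sphere such that each coordinate has support of diameter at most $\rho$, and*
$$|\Psi_\rho(x)-\Psi_\rho(y)|\le C_1\kappa_\rho(x)\,d(x,y)/\rho\quad\text{if }d(x,y)\le\rho/32.$$
*Here $C_1\ge1$ is absolute. In particular, $\Psi_\rho$ is $O(k/\rho)$-Lipschitz.*

*Proof.* Call $z$ heavy if $|B(z,4\rho)|<2|B(z,\rho/8)|$. Two heavy points cannot be at a distance in $(\rho/4,3\rho]$, since their small balls would be disjoint and contained in both large balls. So heavy points form classes of diameter at most $\rho/4$, more than $3\rho$ apart.

Give each class $U$ the coordinate $(1-4d(x,U)/\rho)_+$. Give each cluster $U$ of each partition $\mathcal P$ the coordinate
$$\sqrt{\Pr(\mathcal P)}\,\max_z\,(1-m(z)d(x,z)/\rho)_+,$$
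where $z$ ranges over non-heavy points with $B(z,\rho/m(z))\subseteq U$. An empty maximum is zero. The resulting vector has norm at least $1/2$ everywhere. Let $\Psi_\rho$ be its normalization.

If $d(x,y)\le\rho/32$, only points $z\in B(x,\rho/16)$ contribute at $x$ or $y$. If $\kappa_\rho(x)=0$, all points of this ball are heavy and in one class, so the vectors at $x$ and $y$ agree. Otherwise $m(z)\le3C\kappa_\rho(x)$ on this ball. At most two coordinates per partition and one class coordinate change, which gives the bound. ∎

The next lemma applies Caffarelli's theorem to a Gaussian mixture, as Valdimarsson [22] did for another purpose.

LEMMA 2.2. *Let $U\subset\mathbb R^D$ be covered by $N$ unit balls. There is a smooth $\psi$ with $0\preceq\nabla^2\psi\preceq I$, whose Hessian is 1-Lipschitz in operator norm, such that on $U$*
$$|\nabla\psi|\le1+\sqrt{2\ln N},\qquad\det\nabla^2\psi\ge e^{-D}/N.$$

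*Proof.* Let $p_i$ be the centers and put $\varrho=\frac1N\sum_i\phi(\cdot-p_i)$. The Hessian of $-\ln\varrho$ is $I$ minus a covariance matrix, so Caffarelli's theorem supplies $\psi_0$. Put $\psi=\psi_0*\phi$. Its Hessian is 1-Lipschitz because $\|\phi(\cdot-u)-\phi(\cdot-u')\|_1\le|u-u'|$.

Almost everywhere, $\det\nabla^2\psi_0(u)\ge N^{-1}e^{-|u-p_i|^2/2}$. For $|u-p_i|\le1$, concavity of $\ln\det$ therefore gives $\ln\det\nabla^2\psi(u)\ge-\ln N-(D+1)/2$.

The image of $\phi(\cdot-p_i)$ under $\nabla\psi_0$ has density at most $N\phi$. By Jensen's inequality, $\langle\xi,\nabla\psi(p_i)\rangle\le\ln N+|\xi|^2/2$ for every $\xi$. Hence $|\nabla\psi(p_i)|\le\sqrt{2\ln N}$, and $\nabla\psi$ is 1-Lipschitz. ∎

For compact symmetric convex $K\subset\mathbb R^D$, let $\nu_i(K)$ be the largest $i$-volume of a parallelepiped spanned by vectors of $K$, with $\nu_0=1$. Define
$$w_K(t)=\max_{0\le i\le D}\ln\frac{\nu_i(K)^2}{t^i},\qquad\Phi(K)=\int_1^\infty w_K(t)\,dt.$$
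Then $0\le\Phi<\infty$ and $\Phi(\mathbb B)=0$.

LEMMA 2.3. *Let $K$ and $L$ be compact symmetric convex sets.*

*(a) If $0\preceq T\preceq I$ has eigenvalues $\tau_1\le\dots\le\tau_D$, then $\Phi((I-T)K)\le\Phi(K)-\frac18\sum_{i:\,\beta_i(K)\ge4}\tau_i\beta_i(K)^2$.*

*(b) If $|\langle\xi,\zeta\rangle|\le\delta$ for all $\xi\in K+L$ and $\zeta\in L$, then $\Phi(K+L)\le\Phi(K)+2D^3\delta$.*

*(c) If $a\ge1$, then $\Phi(\operatorname{conv}(K\cup a\mathbb B))\le\Phi(K)+D(a^2-1)$.*

*Proof.* (a) We have $\nu_i((I-T)K)\le e^{-\tau_1-\dots-\tau_i}\nu_i(K)$. Also $\nu_i\ge\beta_i\nu_{i-1}$, by adjoining an orthogonal vector. So $\ln(\nu_i^2/t^i)-2(\tau_1+\dots+\tau_i)$ is nondecreasing in $i$ as long as $\beta_i^2\ge e^2t$. Consequently
$$w_{(I-T)K}(t)\le w_K(t)-2\sum_{i:\,\beta_i^2\ge e^2t}\tau_i.$$
Integrate, using $\beta^2/e^2-1\ge\beta^2/16$ for $\beta\ge4$.

(b) The function $u\mapsto w_{K+uL}(t)$ is Lipschitz on $[0,1]$. At an interior point of differentiability, choose a maximizing index $i$ and maximizing vectors $\xi_l+u\zeta_l$, with $\xi_l\in K$, $\zeta_l\in L$ and Gram matrix $G$. If $i=0$, the derivative vanishes.

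Otherwise put $t_i=\nu_i^2/\nu_{i-1}^2$, computed for $K+uL$. Maximality gives $t\le t_i$. By Cramer's rule the diagonal entries of $G^{-1}$ are at most $1/t_i$, so all its entries are at most $1/t_i$ in absolute value. As $u$ varies with $\xi_l,\zeta_l$ fixed, $\ln\det G-i\ln t$ touches our function from below. Thus
$$\partial_uw_{K+uL}(t)=\operatorname{tr}(G^{-1}\partial_uG)\le2D^2\delta\sum_{i:\,\nu_i>0}\mathbf 1[t\le t_i]/t_i.$$
Integrate in $t$ and $u$.

(c) By multilinearity, $\nu_i(\operatorname{conv}(K\cup a\mathbb B))\le\max_{l\le i}a^{i-l}\nu_l(K)$. So $w(t)$ grows by at most $D\max\{0,\ln(a^2/t)\}$. Integrate. ∎

### 2.3 The Embedding

**Parameters.** Fix integers $1\le q\le D$ with $D\ge s$, and put $D'=D-q+1$. Fix $P\ge C_0D$, so that $k\le P$. Let $\sigma$ and $A$ be powers of two with
$$\sigma\le P^{-c_0},\qquad\sigma^{-5}\le A\le2^P.$$
We write $O^*(u)$ for a quantity at most $P^cu$, where $c$ is absolute and independent of $c_0$. The absolute integer $c_0$ is chosen much larger than all such exponents. Thus $O^*(\sigma)$ is as small as we need.

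DEFINITION 2.4. *Let $F:X\to\mathbb R^D$, and let $K(x)\supseteq\mathbb B$ be symmetric convex bodies. The pair $(F,K)$ is* $r$-controlled *if, whenever $d=d(x,y)\le r$,*
$$K(y)\subseteq(1+d/r)K(x),\qquad F(y)-F(x)\in d(1+d/r)K(x).$$

We describe one step, from a dyadic scale $r$ to $r'=r/A$. At each point define
$$R=\beta_1(K),\quad b=4D\beta_q(K),\quad a=\max\{1,\sigma b\},\quad\hat K=K+b\mathbb B,\quad Q=b^2\hat K^\circ.$$
Then $a\le\min\{R,b\}$ and $Q\subseteq b\mathbb B\subseteq\hat K$. Inner products between $\hat K$ and $Q$ are at most $b^2$, however long $K$ is. For this reason we keep errors inside $Q$. Over a distance $d\le r$, the quantities $a,b,\hat K$ change by a factor of at most $1+d/r$, and $Q$ by at most its cube.

By John's theorem, choose $J_x\succ0$ with $K(x)\subseteq J_x\mathbb B\subseteq\sqrt D K(x)$. Its $i$-th largest eigenvalue is at most $\sqrt D\beta_i(K(x))$. Let $V(x)$ be spanned by eigenvectors for its $D'$ smallest eigenvalues, and let $\pi_x$ be the orthogonal projection onto $V(x)$. Then
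$$\pi_x\hat K(x)\subseteq2b(x)\mathbb B,\qquad\beta_q(\hat K(x))\le2b(x).\tag{1}$$
The second bound holds because every $q$-dimensional subspace meets $V(x)$ nontrivially.

**The flattening.** The squared coordinates of $\Psi_{r/4}$ form a partition of unity $(\chi_z)$. We label each function by a point $z$ of its support, allowing repeated labels. Put
$$E_z=J_z+b(z)I,\qquad S_z=b(z)E_z^{-1},\qquad u_z=E_z^{-1}F/(\sigma r).$$
Since $\hat K(z)\subseteq2E_z\mathbb B$,
$$S_z\hat K(z)\subseteq2b(z)\mathbb B,\qquad b(z)S_z\mathbb B\subseteq2Q(z).\tag{2}$$
On $B(z,r/2)$ the map $u_z$ is $4/(\sigma r)$-Lipschitz. So the image of this ball is covered by at most $N=(2C_0/\sigma)^s$ unit balls. Take $\psi_z$ from Lemma 2.2, put $\eta=e^{-D}/N$, and define
$$v_z=\sigma r\,b(z)S_z\nabla\psi_z(u_z),\qquad T_z=S_z\nabla^2\psi_z(u_z)S_z,$$
$$v=\sum_z\chi_zv_z,\qquad T=\sum_z\chi_zT_z.$$
The matrix $T_z$ is the derivative of $v_z$ with respect to $F$, and $0\preceq T_z\preceq S_z^2\preceq I$.

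**The new scales.** Let $(\chi'_z)$ be the partition of unity obtained in the same way from $\Psi_{\sigma^2r}$. Put
$$W(x)=\sum_z\chi'_z(x)\,a(z)T(z).$$
Let $r''=r'/\sigma^2$, let $\mathcal R$ be the set of powers of two in $[32r'',\sigma^2r/4]$, and set $\Psi=\bigoplus_{\rho\in\mathcal R}\rho\Psi_\rho$. Call $h:X\to\mathbb R^D$ *admissible* if
$$|h(x)|\le2|\Psi(x)|,\qquad|h(x)-h(y)|\le2|\Psi(x)-\Psi(y)|\qquad\text{for all }x,y.$$
For admissible $h$, the new map is
$$F'=F-v+Wh.$$

All sums over $\rho$ below are over powers of two. Define
$$\ell^0(x)=2C_1\Big(\sum_{32r''\le\rho\le r}\kappa_\rho(x)^2\Big)^{1/2},\qquad\ell(x)=\max_z\ell^0(z)\,(1-d(x,z)/r'')_+.$$
Then $\ell^0\le\ell=O^*(1)$, the function $\ell$ is $O^*(1/r'')$-Lipschitz, and $\ell^0$ is either zero or at least one. Also $|h|\le\sigma^2r$, and $|h(x)-h(y)|\le\ell(x)d(x,y)$ for $d(x,y)\le r'$.

The new body is
$$K'=\operatorname{conv}\big(a\mathbb B\cup[(I-T)K+a\ell T\mathbb B+\varepsilon\ell Q]\big),$$
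where $\varepsilon=O^*(\sigma)$ is fixed in (6) below. Note that $K'$ does not depend on $h$.

LEMMA 2.5. *For admissible $h$ the following hold.*

*(a) $(F',K')$ is $r'$-controlled. At each point,*
$$F'-F\in O^*(\sigma r)Q,\quad b'=O^*(b),\quad\hat K'\subseteq O^*(1)\hat K,\quad\hat K\subseteq O^*(1/\sigma)K'.$$

*(b) $R'^2\le R^2+\ell^2+O^*(\sigma\ell b^2)$.*

*(c) If $d(x,y)\le r$, then $|F'(x)-F'(y)|\le5R(x)d(x,y)+4|\Psi(x)-\Psi(y)|$.*

*Proof.* Unmarked quantities are evaluated at $x$, and $\Delta$ denotes the value at $y$ minus the value at $x$. First let $d=d(x,y)\le r/4$.

Lemma 2.1 gives $\sum|\Delta\chi_z|=O^*(d/r)$ and $\sum|\Delta\chi'_z|=O^*(d/(\sigma^2r))$. If $\chi_z$ is nonzero at $x$ or $y$, both points lie in $B(z,r/2)$. Since $\ln N=O^*(1)$, Lemma 2.2 and (2) give
$$v\in O^*(\sigma r)Q,\qquad T\hat K\subseteq O^*(1)Q,\qquad(\Delta T)\hat K\subseteq O^*\big(\tfrac d{\sigma r}\big)Q.\tag{3}$$
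Write $\Delta v=\sum\chi_z\Delta v_z+e$, where $e=\sum(\Delta\chi_z)v_z(y)$. The same bounds and Taylor's formula give
$$e\in O^*(\sigma d)Q,\qquad\sum\chi_z\Delta v_z-T\Delta F\in O^*\big(\tfrac{d^2}{\sigma r}\big)Q.\tag{4}$$
As $a\mathbb B\subseteq\hat K$, (3) implies $\Delta(aT)\mathbb B\subseteq O^*(d/(\sigma r))Q$. Therefore
$$(W-aT)\mathbb B\subseteq O^*(\sigma)Q,\qquad(\Delta W)\mathbb B\subseteq O^*\big(\tfrac d{\sigma r}\big)Q.\tag{5}$$
For $d\ge\sigma^2r$, the second inclusion follows from the first. For smaller $d$, use $\Delta W=\sum(\Delta\chi'_z)(a(z)T(z)-aT)$.

(c) We have $\Delta(Wh)=W\Delta h+(\Delta W)h(y)$, and the last term lies in $O^*(\sigma d)Q$. Moreover $|\Delta v_z|\le|\Delta F|$, $\|W\|\le2(1+\sigma b)$, $|\Delta\Psi|=O^*(d)$ and $b\le4DR$. These prove (c) for $d\le r/4$. Also $F'-F\in O^*(\sigma r)Q$ by (3) and (5), which proves (c) for $r/4<d\le r$.

(a) By (3), $K'\subseteq O^*(1)\hat K$. With (1), this bounds $b'$ and $\hat K'$. Conversely, $K\subseteq(I-T)K+O^*(b)\mathbb B$ and $b\le a/\sigma$. Hence $\hat K\subseteq O^*(1/\sigma)K'$.

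Now let $d\le r'$. If $\ell^0(x)=0$, Lemma 2.1 gives $e=0$ and $\Delta W=0$. Otherwise $\ell(x)\ge1$. In both cases (4) and (5) yield, for a suitable $\varepsilon=P^c\sigma$,
$$\Delta F'-(I-T)\Delta F-aT\Delta h\in\Big(\varepsilon\ell d+O^*\big(\tfrac{d^2}{\sigma r}\big)\Big)Q.\tag{6}$$
Thus $\Delta F'\in dK'+O^*(d^2/(\sigma r))\hat K\subseteq d(1+d/r')K'$.

Each of the four sets defining $K'(y)$ lies in its counterpart at $x$ plus $O^*(d/r'')\hat K$. So
$$K'(y)\subseteq\big(1+O^*(\tfrac d{\sigma r''})\big)K'(x)\subseteq(1+d/r')K'(x).$$

(b) In an eigenbasis of $T$, convexity of the square gives $|(I-T)\xi+T\omega|^2\le|\xi|^2+|\omega|^2$. So $(I-T)K+a\ell T\mathbb B$ has squared radius at most $R^2+a^2\ell^2$. This set lies in $O^*(1)\hat K$, so adding $\varepsilon\ell Q$ increases the squared radius by $O^*(\sigma\ell b^2)$. Finally, $a^2\le1+\sigma^2b^2$ and $a\le R$. ∎

Start with $F_0=0$, $K_0=\mathbb B$ and a power of two $r_0\ge\operatorname{diam}X$. Iterate the step at scales $r_j=r_0A^{-j}$, with admissible maps to be chosen later. Lemma 2.5(a) shows that $f=\lim F_j$ exists and that
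$$|f(x)-F_{j+1}(x)|=O^*(\sigma r_{j+1}b_j(x)).\tag{7}$$

### 2.4 Upper Bound Analysis

LEMMA 2.6. *For all admissible choices, $|f(x)-f(y)|=O\big(\Theta\sqrt{g\min\{k,g\}}\big)d(x,y)$ in each of these cases:*

*(i) $s<q$, $D\le3q$, $\sigma^{1-s/q}\le P^{-c_0}$, and $\Theta^2=1+P^{c_0}\sigma^{1-2s/q}$;*

*(ii) $P\ge\log n$ and $\Theta=1$.*

*Proof.* Let $r_{j+1}<d=d(x,y)\le r_j$, and put $\Lambda=\sum_{i<j}\lceil\ell_i(x)\rceil^2$. If $d(x,z)\le\rho/32$, then
$$\kappa_\rho(z)\le\bar\kappa_\rho:=\min\Big\{k,\Big\lfloor\log\frac{|B(x,6\rho)|}{|B(x,\rho/32)|}\Big\rfloor\Big\}.$$
Telescoping gives $\sum_{\rho\ge32d}\bar\kappa_\rho^2\le8g\min\{k,g\}$. The steps $i<j$ use disjoint sets of scales $\rho\ge32d$, and each $\bar\kappa_\rho$ is zero or at least one. Hence $\Lambda=O(g\min\{k,g\})$.

At step $j$ we likewise have $|\Psi(x)-\Psi(y)|^2=O(g\min\{k,g\})d^2$, since scales below $32d$ contribute $O(d^2)$. By Lemma 2.5(c) and (7), it remains to show that $R_j(x)^2=O(\Theta^2(1+\Lambda))$.

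In case (ii), Lemma 2.5(b) and $b\le4DR$ give $R_j^2\le(1+\Lambda)\exp(O^*(\sigma)\Lambda)$. Here $\Lambda=O^*(1)$, so we are done.

In case (i), put $\gamma=\sigma^{s/q}$ and consider one step at $x$. Write $\beta_i=\beta_i(K(x))$. We claim that, for an absolute $c$,
$$\sum_{i\le q}\beta_i^2\tau_i(T)\ge P^{-c}\gamma b^2.\tag{8}$$
Since the $\beta_i$ are nonincreasing, the left side is a nonnegative combination of the concave functions $\tau_1+\dots+\tau_i$. So it suffices to treat each $T_z(x)$ with $\chi_z(x)>0$.

Let $s_1\le\dots\le s_D$ be the eigenvalues of $S_z$. Then $\tau_i(T_z)\le s_i^2$ for all $i$, while $\det T_z\ge\eta\prod_is_i^2$. Hence $\prod_{i\le q}\tau_i(T_z)\ge\eta\prod_{i\le q}s_i^2$. For $i\le q$,
$$s_i\ge\frac{b(z)}{5D\beta_i(K(z))}\ge\frac b{20D\beta_i}.$$
As $\eta^{1/q}\ge e^{-3}\gamma/(2C_0)$, the arithmetic–geometric mean inequality proves (8).

Next, $a\ell T\mathbb B+\varepsilon\ell Q\subseteq O^*(\ell a/b)Q$. So Lemma 2.3(b) applies to this summand with $\delta=O^*(\ell ab)$. The three parts of that lemma give
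$$\Phi(K')-\Phi(K)\le-\tfrac18P^{-c}\gamma b^2\,\mathbf 1[\beta_q\ge4]+O^*(\ell b+\sigma\ell b^2)+D(a^2-1).$$
If $\beta_q<4$, then $b<16D$ and $a=1$, so the right side is $O^*(\ell)$. Otherwise, use $\sigma\le P^{-c_0}\gamma$ on the terms containing $\sigma$, including $a^2-1\le\sigma^2b^2$, and use Young's inequality on $\ell b$. In both cases,
$$\Phi(K')+\tfrac1{16}P^{-c}\gamma b^2\,\mathbf 1[\beta_q\ge4]\le\Phi(K)+O^*(\lceil\ell\rceil^2/\gamma).$$

Sum over the steps, using $\Phi(K_0)=0$ and $\Phi\ge0$. After adding the steps with $\beta_q<4$, we get $\sum_{i<j}\ell_ib_i^2=O^*(\gamma^{-2}\Lambda)$. Lemma 2.5(b) now gives
$$R_j^2\le1+\Lambda+O^*(\sigma\gamma^{-2})\Lambda\le1+\Theta^2\Lambda.\qquad∎$$

### 2.5 Lower Bound Analysis

Define the *cell* $Z_j(x)=F_j(x)+3r_j\hat K_j(x)$.

CLAIM 2.7. *If $d(x,x')\le r_j$, then $Z_{j+1}(x')+\frac12r_j\mathbb B\subseteq Z_j(x)$. Consequently $f(x')+\frac12r_j\mathbb B\subseteq Z_j(x)$.*

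*Proof.* We have $F_j(x')-F_j(x)\in2r_jK_j(x)$. By Lemma 2.5(a), $Z_{j+1}(x')-F_j(x')\subseteq O^*(\sigma r_j)\hat K_j(x)$. This proves the first inclusion. In particular the cells of $x'$ are closed and nested, so they contain $f(x')$. ∎

**The random map.** Fix an $r_j$-net $Y_j$ for each $j$. At step $j$ write $Y=Y_{j+1}$, and fix $\lambda\ge1$. Let $\Gamma$ have independent $\mathcal N(0,I_D/D)$ columns, one for each coordinate of $\Psi$. Set $h=\Gamma\Psi/\lambda$ on $Y$. This defines $F'$ and the new cells on $Y$.

Call $\Gamma$ *tame at* $x\in Y$ if $|\Gamma\xi|\le\lambda|\xi|$ for $\xi=\Psi(x)$ and for all $\xi=\Psi(x)-\Psi(y)$ with $y\in Y\cap B(x,\sigma^2r/4)$. By Gaussian concentration, each inequality fails with probability at most $e^{-D(\lambda-1)^2/2}$.

More distant points have orthogonal $\Psi$-images. So if $\Gamma$ is tame throughout $Y$, then $\Gamma/\lambda$ is 2-Lipschitz on $\Psi(Y)\cup\{0\}$. Kirszbraun's theorem then extends $h$ to an admissible map on $X$.

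LEMMA 2.8. *Let $y\in Y$, $x\in S\subseteq Y$, $\rho\in\mathcal R$ and $d(y,S)>\rho$. For every $t>0$,*
$$\Pr\big[\,|\pi_y(F'(y)-F'(x))|\le t\,a(y)\ \big|\ F'|_S\big]\le40^DN(\lambda t/\rho)^{D'}.$$

*Proof.* Write $V=V(y)$, and denote compression to $V$ by a subscript. If $d(y,z)\le r$ and $\xi\in V$ is a unit vector, comparing support functions gives
$$|J_z\xi|\le2\sqrt D|J_y\xi|\le2D\beta_q(K(y))\le b(z).$$
Hence $|E_z\xi|\le2b(z)$, and $|S_z\xi|\ge1/2$ by Cauchy–Schwarz.

Compressing a matrix between $0$ and $I$ cannot decrease its determinant. Thus $\det(T_z)_V\ge4^{-D'}\eta$ on the support of $\chi_z$. The matrix $W(y)$ is a convex combination of such matrices, each multiplied by at least $a(y)/2$. By concavity of $\ln\det$, we get $\det W(y)_V\ge(a(y)/8)^{D'}\eta$.

Condition on all columns except those belonging to coordinates of $\Psi_\rho$ that are nonzero at $y$. This fixes $F'|_S$. It leaves $\pi_yF'(y)$ Gaussian, with covariance at least $(\rho/\lambda)^2(W(y)_V)^2/D$. Multiply its maximal density by $(2\pi e/D')^{D'/2}(t\,a(y))^{D'}$, which bounds the volume of the relevant ball. Since $(eD/D')^{D'}\le e^D$, the result follows. ∎

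We now fix the parameters for Theorem 1.1. In both parts, $D'=\lfloor2s\rfloor+1$, $\lambda=P$, $\sigma=P^{-c_1}$ and $A=P^{c_2}$.

- For part (a), take $q=\lfloor s\rfloor+1$ and $c_1=\lceil c_0q/(q-s)\rceil$.
- For part (b), take $q=1$ and $c_1=c_0$.

The integer $c_2\ge5c_1$ is large in terms of $s$. Then $P$ is a power of two that is large in terms of $C_0$ and $s$. In part (b) we also require $P\ge\log n$, and we keep $P=O_{C_0,s}(\log n)$.

Say that $x,y\in Y_j$ *collide* if $Z_j(x)\cap Z_j(y)\ne\emptyset$.

LEMMA 2.9. *The admissible maps can be chosen so that, for every $j\ge1$, colliding points of $Y_j$ are within distance $r_{j-1}$.*

We first deduce Theorem 1.1. Given $x\ne y$, choose $j$ with $3r_{j-1}<d(x,y)\le3r_{j-2}$. Their nearest points in $Y_j$ do not collide. By Claim 2.7,
$$|f(x)-f(y)|\ge r_j\ge d(x,y)/(3A^2).$$
By Lemma 2.6 the distortion is $O(A^2\Theta\sqrt{k\log n})$. In part (a), $A$ and $\Theta$ depend only on $C_0$ and $s$. In part (b), $\Theta=1$ and $A=O((\log n)^{c_2})$. This proves the theorem.

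#### 2.5.1 Proof of Lemma 2.9

We also maintain that each point of $Y_j$ collides with at most $M$ points, counting itself. The number $M$ is fixed below. The induction starts with the singleton $Y_0$.

Consider step $j$. Give each point of $Y=Y_{j+1}$ a parent in $Y_j$ within distance $r$. By Claim 2.7, colliding points have colliding, possibly equal, parents.

Suppose that $x,y\in Y$ are within distance $r$ or have colliding parents. Then
$$\hat K_j(x)\subseteq O^*(1/\sigma)\hat K_j(y).$$
This is immediate if they are within $r$ or share a parent. Distinct colliding parents are within $r_{j-1}$, so we can compare their bodies at step $j-1$ and apply Lemma 2.5(a).

By (1), a collision of $x$ and $y$ therefore forces $|\pi_y(F'(y)-F'(x))|=O^*(r'/\sigma^2)a(y)$. For $x\in S\subseteq Y\setminus\{y\}$, apply Lemma 2.8 with the largest $\rho\in\mathcal R$ below $d(y,S)$. This gives
$$\Pr\big[x,y\text{ collide}\ \big|\ F'|_S\big]\le\Pi\Big(\frac{r'}{\min\{d(y,S),r\}}\Big)^{D'}.\tag{9}$$
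Here $\Pi$ is a power of $P$ whose exponent depends on $s$ but not on $c_2$. If there is no such $\rho$, then $d(y,S)\le32r'/\sigma^2$, and we take $\Pi$ large enough to make (9) trivial.

**Nearby partners.** Fix $x\in Y$, and let $U$ count the other points of $Y\cap B(x,r)$ that collide with it. We use the moment argument associated with Berman's local nondeterminism [4]. Since $D'\ge s+1$, summing over dyadic shells gives, for every $z\in Y$,
$$\sum_{y\in Y\setminus\{z\}}(r'/d(y,z))^{D'}\le2(2C_0)^s.$$

Put $\Pi_1=2(2C_0)^s\Pi$. For distinct potential partners $y_1,\dots,y_P$, apply (9) successively with $S=\{x,y_1,\dots,y_{i-1}\}$. The $i$-th factor, summed over $y_i$, is at most $i\Pi_1$. Hence $\mathbb E\binom UP\le\Pi_1^P$. With $M=\lceil2P\Pi_1\rceil$, Markov's inequality gives $\Pr[U\ge M]\le2^{-P}$.

**Applying the Local Lemma.** For each ordered colliding pair $(x_0,y_0)$ in $Y_j$, including equal points, define one bad event. It occurs if, for some child $x$ of $x_0$, one of the following holds:

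- $\Gamma$ is not tame at $x$;
- $x$ has $U\ge M$;
- $x$ collides with a child of $y_0$ at distance greater than $r$.

A ball of radius $r$ contains at most $(C_0A)^s$ points of $Y$. So the event has probability at most
$$(C_0A)^{2s}\big(2^{1-P}+\Pi A^{-D'}\big).$$
It depends only on columns whose coordinates have support meeting $B(x_0,2r)\cup B(y_0,2r)$. By induction, it shares columns with at most $4M(5C_0)^s$ events.

This count, $C_0^{2s}$ and $\Pi$ are bounded by powers of $P$ with exponents independent of $c_2$. Since $D'>2s$, the Local Lemma applies once $c_2$, and then $P$, are large enough. An outcome avoiding all bad events is tame throughout $Y$ and satisfies both inductive assertions. ∎

## 3 The Tradeoff and Scaling Distortion

We prove Theorem 1.2. Take
$$s=k,\quad C_0=4,\quad q=\lceil100k/\theta\rceil,\quad D=2q,\quad P=C_2D,$$
where $C_2$ is a large absolute constant. Let $\sigma$ be the largest power of two not exceeding $P^{-2c_0}$, and put
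$$A=\sigma^{-7},\qquad\lambda=10^4\sigma^{-14k/q}.$$
Then $A\le2^P$ and $\lambda^2\le1/\sigma$. Lemma 2.6(i) applies with $\Theta^2\le2$.

At each step, call $x\in Y$ bad if $\Gamma$ is not tame at $x$, or if some $y\in Y$ with $\sigma^4r<d(x,y)\le3\sigma^3r$ satisfies
$$|\pi_x(F'(x)-F'(y))|\le a(x)d(x,y)/\lambda^2.$$
A ball of radius $\sigma^2r$ contains at most $\sigma^{-6k}$ points of $Y$. This bounds both the number of relevant $y$ and the number of events sharing columns with the event at $x$.

Apply Lemma 2.8 with $d(x,y)/2\le\rho<d(x,y)$, and note that $N\le\sigma^{-2k}$. The probability that $x$ is bad is at most
$$\sigma^{-6k}\Big(e^{-q(\lambda-1)^2}+\sigma^{-2k}(3200/\lambda)^q\Big)\le2(0.32)^q\sigma^{6k}.$$
By the Local Lemma, we can choose $\Gamma$ with no bad point.

Now let $x,y\in X$ satisfy $2\sigma^4r_j<d(x,y)\le2\sigma^3r_j$, and let $x_0,y_0$ be their nearest points in $Y_{j+1}$. Claim 2.7, Lemma 2.5(a) and (1) give, with $a$ and $\pi$ taken at step $j$,
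$$|\pi_{x_0}(f(x)-f(y))|\ge a(x_0)\Big(\frac{d(x_0,y_0)}{\lambda^2}-O^*(\sigma^6r_j)\Big)\ge\frac{d(x,y)}{4\lambda^2}.$$

Fix a power of two $r_*\ge\sigma^{-3}\operatorname{diam}X$. Run the construction seven times, with $r_0=\sigma^{-i}r_*$ for $0\le i\le6$. Every distance lies in the above range at some step of some run. So the direct sum of the seven maps, multiplied by $4\lambda^2$, is non-contracting.

Its dimension is $7D$. By Lemma 2.6 it expands a pair by $O(\lambda^2\sqrt{g\min\{k,g\}})$. Since $(q/k)^{k/q}$ is bounded,
$$\lambda^2=O(P^{O(k/q)})=O(k^{O(\theta)}).$$
Dividing $\theta$ by an absolute constant completes the proof. ∎

## 4 Obstructions in Low Dimension

We prove Theorem 1.3. The argument combines the recursive stretching used for Laakso graphs [11] with the topological obstruction of [14]. Constants in this section may depend on $m$ and $s$.

Let $\Sigma$ be the $m$-skeleton of a regular $(2m+2)$-simplex. Give it its length metric, scaled to have diameter $H$, a large power of two. It is $(O(1),m)$-homogeneous. The van Kampen–Flores theorem states that every continuous map $\Sigma\to\mathbb R^{2m}$ identifies two points lying in disjoint faces.

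CLAIM 4.1. *Every $L$-Lipschitz map from a 1-net of $\Sigma$ to $\mathbb R^{2m}$ sends some two points at distance $\Omega(H)$ to within $O(L)$ of each other.*

*Proof.* Average the values at the net points $z$ with weights proportional to $(2-d(\cdot,z))_+$. This gives a continuous map on $\Sigma$, everywhere within $O(L)$ of the value at a nearest net point. Apply the van Kampen–Flores theorem. ∎

The net has $O(H^m)$ points, so the claim proves the assertion about $\ell_2^{2m}$.

**The gadget.** Choose a $2^i$-net of $\Sigma$ for each $i\ge0$, and call it $N_t$ for $2^i\le t<2^{i+1}$. Put $N_0=N_1$. The unweighted graph $G$ has vertices $(t,z)$ for integers $|t|\le H+1$ and $z\in N_{|t|}$. It has two kinds of edges.

- For $0\le t\le H$, join $(\pm t,z)$ to $(\pm(t+1),z')$, where $z'$ is a fixed nearest point to $z$ in $N_{t+1}$.
- Join the *middle* vertices $(0,z)$ and $(0,z')$ if $0<d_\Sigma(z,z')\le3$.

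The degrees are bounded. There are two *terminals*, at heights $\pm(H+1)$, each of degree one. Every middle vertex is at distance $H+1$ from both.

A path with no edge of the second kind that stays in $|t|\le u$ moves by $O(u)$ in $\Sigma$, because its vertices have a common ancestor in $N_u$. Splitting at edges of the second kind shows that a path of length at most $R$, starting in $|t|\le4R$, moves by $O(R)$ in $\Sigma$. Conversely, geodesics of $\Sigma$ can be followed through middle vertices. So $d_G$ and $d_\Sigma$ are comparable on the middle layer.

We claim that for $1\le r\le R$, every $R$-ball of $G$ is covered by
$$O\big((R/r)^m\log(2R/r)\big)\tag{10}$$
balls of radius $r$. If its center has $|t|>4R$, the ball lies in $O(1)$ paths of length $O(R)$. Otherwise it lies in $|t|\le5R$, over an $O(R)$-ball of $\Sigma$. For $r\le2^i\le5R$, the part of this region with $2^i\le|t|<2^{i+1}$ consists of $O((R/2^i)^m)$ paths of length at most $2^i$. These need $O((R/r)^m)$ balls. Lower vertices are within $O(r)$ of their $O((R/r)^m)$ ancestors at height $\min\{\lceil r\rceil,H\}$. Adjusting $r$ by a constant, and using bounded degree for small $r$, proves (10).

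**The recursion.** Let $G_0$ be a unit edge. Obtain $G_i$ from $G_{i-1}$ by replacing each edge with a copy of $G$, attached at its terminals, with edge length $e_i=(2H+2)^{-i}$. Old distances are preserved, the copies are isometrically embedded, and degrees stay bounded.

Let $X$ be the vertex set of $G_H$. Then $\log n=O(H\log H)$. Every point of $X$ is within $(e_i+e_{i+1}+\cdots)/2\le e_i$ of a vertex of $G_i$.

If $2e_i\le r\le R\le2e_{i-1}$, a ball of radius $R+e_i$ meets $O(1)$ of the copies forming $G_i$. So (10) holds in $X$ for such $r,R$. Put $\delta=(s-m)/2$, so that (10) is at most $C(R/r)^{m+\delta}$.

An arbitrary range of radii splits into at most $2+\log(R/r)/\log(2H+2)$ such ranges. Radii below $2e_H$ or above $2e_0$ cost only a constant factor. Once $H^\delta\ge C$, the total covering number is $O((R/r)^s)$. Thus $X$ is $(C_0,s)$-homogeneous, with $C_0$ independent of $H$.

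**The distortion.** Let $f:X\to\ell_2^{2m+1}$ be non-contracting and $L$-Lipschitz. Let $L_i$ be the largest factor by which it stretches an edge of $G_i$. Consider the copy of $G$ that replaces a most stretched edge of $G_{i-1}$, and measure lengths in units of $e_i$.

The images of its terminals are $2(H+1)L_{i-1}$ apart. The image of each middle vertex is within $(H+1)L_i$ of both. So, along the line through the terminal images, the middle layer projects into an interval of length $2(H+1)(L_i-L_{i-1})$.

The orthogonal complement of this line has dimension $2m$. Claim 4.1 and non-contraction therefore give
$$\Omega(H)\le O(L)+2(H+1)(L_i-L_{i-1}).$$
Either $L=\Omega(H)$, or $L_i-L_{i-1}=\Omega(1)$ for all $1\le i\le H$. In both cases $L=\Omega(H)=\Omega(\log n/\log\log n)$. ∎

## 5 Conclusion

Two gaps remain. For $s>1$, the least dimension guaranteeing distortion $O_{C_0,s}(\sqrt{\log n})$ for every $C_0$ lies between $2\lceil s\rceil$ and $\lfloor s\rfloor+\lfloor2s\rfloor+1$. These bounds agree only for $1<s<3/2$. We also do not know whether the factor $k^\theta$ in Theorem 1.2 can be removed in dimension $O(k)$. That would be the finite counterpart of the conjecture in [16].

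## References

[1] I. Abraham, Y. Bartal and O. Neiman. Embedding metric spaces in their intrinsic dimension. *SODA*, 2008.

[2] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[3] D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Math.* 224, 2020.

[4] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[5] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[6] T.-H. H. Chan, A. Gupta and K. Talwar. Ultra-low-dimensional embeddings for doubling metrics. *J. ACM* 57, 2010.

[7] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.

[8] T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.

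[9] R. Fukano. Almost homogeneity characterizes almost bi-Lipschitz Euclidean embeddability. arXiv:2610.40601.

[10] L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension reduction. *SODA*, 2011.

[11] A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

[12] A. Jaffe, J. R. Lee and M. Moharrami. On the optimality of gluing over scales. arXiv:0910.0277.

[13] R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.* 15, 2005. arXiv:cs/0412008.

[14] J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31, 1990.

[15] A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.* 28, 2012.

[16] A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

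[17] O. Neiman. Low dimensional embeddings of doubling metrics. *Theory Comput. Syst.* 58, 2016.

[18] OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, 2026.

[19] S.-Y. Ryoo. Embedding snowflakes of Carnot groups into bounded dimensional Euclidean spaces with optimal distortion. arXiv:2004.07441.

[20] S.-Y. Ryoo. Improved Assouad embeddings for doubling subsets of Hilbert space. arXiv:2612.44237.

[21] T. Tao. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.* 37, 2021.

[22] S. I. Valdimarsson. On the Hessian of the optimal transport potential. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 6, 2007.

[23] C. Villani. *Topics in Optimal Transportation.* American Mathematical Society, 2003.
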